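\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\ent}{\mathop{\rm ent}}

\title{Optimal control in unknown multiscale energy landscapes using reduced-order models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
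A reduced-order model is most needed when the small scales are unknown, yet the asymptotically optimal control depends on them through the corrector. We determine what a controller can achieve if it sees only the slow variable. We consider finite-horizon problems with quadratic control cost for a Brownian particle in a bounded, smooth, stationary ergodic potential that varies on a scale $\eps$. As $\eps\to0$, the optimal cost over all controls based on the observed trajectory converges to the solution of a finite-dimensional Hamilton-Jacobi-Bellman equation, whose gain matrix is the second moment of a filtered corrector. A single controller, which is given the homogenized model but neither the potential nor its law, attains this limit. In dimensions one and two it does asymptotically as well as a controller that knows the potential. In dimension three and higher no trajectory-based controller does, provided the potential has positive entropy and the state costs are not both constant. The limit theorem extends to general stationary fast dynamics that satisfy a conditional law of large numbers. For stationary fast dynamics we also obtain a necessary and sufficient condition for the strategy ``first reduce, then optimize'' to be asymptotically optimal.
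\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusions with widely separated scales are usually replaced by homogenized equations before one tries to control them. If the full state is observed and all coefficients are known, the limit of the control problem is well understood \cite{Bensoussan,Kushner,AlvarezBardi}. For quadratic control costs, Zhang, Latorre, Pavliotis and Hartmann \cite{ZLPH} derived the limiting value function by a logarithmic transformation. They asked when the strategy ``first reduce, then optimize'' also delivers a good control. It does for the Langevin equation, and for a class of averaging problems \cite{HSWZ}. It fails for a particle in a periodic potential, where the homogenized feedback must be multiplied by an oscillating corrector. The same correction is needed for importance sampling in periodic and random media \cite{DSW,Spiliopoulos}.

This remedy conflicts with two of the reasons given in \cite{ZLPH} for using a reduced model: the controller may want to rely on the slow variable alone, and a resolved model may not be available. In either case the corrector cannot be evaluated. The control problem is then partially observed, and its dynamic programming equation is posed on a space of measures \cite{BCFP}. The multiscale results that we know of in this setting concern linear systems \cite{PanBasar}, optimality within restricted classes of estimators and controls \cite{KushnerRunggaldier,Kushner}, or filtering without control \cite{INPY,BNP}. Control with learning along a single trajectory has been studied for an unknown drift parameter \cite{Fefferman}, whereas in our main example the number of unknowns diverges as the scales separate. To our knowledge, the best cost that can be reached without access to the corrector has not been determined.

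\subsection{First reduce, then optimize in an unknown landscape}

Our main example is the model problem of \cite{ZLPH}, in arbitrary dimension $d$ and with a random potential:
\begin{equation}\label{landscape}
dx_s=\Big(-\frac1\eps\nabla p(x_s/\eps)+b(x_s)+u_s\Big)ds+dw_s\,.
\end{equation}
Here $p$ is a stationary ergodic random field on $\R^d$ with a deterministic $C^{2,1}$ bound, $b$ is a known large-scale force, and $w$ is Brownian motion. The control $u$ should minimize
\begin{equation}\label{costintro}
J^\eps(u)=\bE\left(\int_0^T\Big[G(x_s)+\frac12|u_s|^2\Big]ds+g(x_T)\right),
\end{equation}
where $b,G,g$ are smooth and bounded together with their derivatives, and the expectation includes the average over $p$. Homogenizing (\ref{landscape}) with $u$ as a parameter gives the reduced model
\begin{equation}\label{reduced}
d\bar x_s=A\,(b(\bar x_s)+u_s)\,ds+A^{1/2}dw_s\,,
\end{equation}
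with an effective diffusivity $0<A\le I$.

We compare three controllers. The first uses a feedback $c(s,x_s)$ that does not depend on $\eps$, such as the optimal feedback of (\ref{reduced}). The second observes the trajectory up to the present time and may use it in any way, but does not know $p$. The third also knows $p$. The three optimal costs have limits $V_\Gamma(0,x_0)$, where
\begin{equation}\label{hjbintro}
\partial_sV_\Gamma+\frac12A:\nabla^2V_\Gamma+Ab\cdot\nabla V_\Gamma-\frac12\nabla V_\Gamma\cdot\Gamma\nabla V_\Gamma+G=0,\qquad V_\Gamma(T,\cdot)=g\,.
\end{equation}
They differ only in the \emph{gain matrix} $\Gamma$, as shown in Table \ref{table}. There $\xi$ is the identity plus the gradient of the corrector at the position of the particle, and $\hat\xi$ is the conditional expectation of $\xi$ given the infinite past of the stationary, uncontrolled trajectory.

\begin{table}[ht]
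\centering
\begin{tabular}{lll}
controller uses & gain $\Gamma$ & limiting form of the optimal control\\ \hline
\rule{0pt}{3ex}a fixed feedback $c(s,x_s)$ & $A^2$ & $-A\nabla V_{A^2}$\\
the observed trajectory & $Q=\bE(\hat\xi\hat\xi^T)$ & $-\hat\xi^T\nabla V_Q$\\
the trajectory and $p$ & $A=\bE(\xi\xi^T)$ & $-\xi^T\nabla V_A$
\end{tabular}
\caption{Limits of the control problem (\ref{landscape})--(\ref{costintro}). The last row is the known fully observed limit.}\label{table}
\end{table}

\subsection{Main results and approach}

For the problem (\ref{landscape})--(\ref{costintro}) we prove the following.
\begin{enumerate}
\item The middle row of Table \ref{table} holds for every ergodic law of $p$, with no mixing assumption (Theorem \ref{thm:landscape}).
\item If $d\le2$, then $Q=A$, so ignorance of the landscape costs nothing in the limit. If $d\ge3$ and $p$ has positive entropy, then $A^2<Q<A$, and the three limiting costs are distinct unless $G$ and $g$ are both constant (Theorem \ref{thm:dimension}).
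\item The cost $V_Q$ is attained by a controller that is given $\eps$, the reduced model and the cost functions, and no other information about the law of $p$ (Theorem \ref{thm:universal}).
\end{enumerate}
These results rest on a limit theorem for general stationary fast dynamics and stationary observations, with the control acting in the directions of the noise (Theorem \ref{thm:separation}). In that setting we also show that the feedback of the reduced model is asymptotically optimal for all costs if and only if $\xi$ is constant (Corollary \ref{cor:criterion}).

A control of bounded cost changes the path measure by a bounded relative entropy. Therefore every law of large numbers for the uncontrolled system remains true under control. This extends the change of measure that Lebowitz and Rost \cite{LebowitzRost} used for a constant force; see also \cite{GMP}. The problem is then to prove a law of large numbers for $(\xi-\hat\xi)u$, uniformly over observation-based controls $u$. Van Handel \cite{vHdecisions} has studied such conditional laws for decisions that do not affect the dynamics, and has shown that they can fail. For random landscapes we prove that the trajectory is an observable output in the sense of \cite{vHobs}, by applying the Stone-Weierstrass theorem to the likelihoods of closed loops. This is related to the use of repeated visits in \cite{AdelmanEnriquez}. The strict inequality $Q<A$ combines a maximum principle, which shows that the corrector inherits positive entropy from the landscape, with a bound on the information carried by a transient path. The universal controller uses exponential weighting of predictors \cite{CBL,GyorfiLugosi}.

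Our results are qualitative, and we prove no rates of convergence. In contrast to \cite{ZLPH}, the horizon is deterministic, and the slow variable enters the fast dynamics only through the force $b$ and the control.

Section \ref{sec:mms} states the general limit theorem. Section \ref{sec:examples} applies it to delayed observations, to a hidden fast variable and to unknown landscapes. Appendix \ref{app:squares} contains the proof of Theorem \ref{thm:separation}, Appendix \ref{app:transient} treats landscapes in dimension $d\ge3$, and Appendix \ref{app:universal} constructs the universal controller.

\section{Partially observed multiscale control problem}\label{sec:mms}

We describe the uncontrolled system in the microscopic time $t$ and introduce the control by a change of measure. Let $(\Xi,\cF,\bP)$ be a probability space with a measurable, measure-preserving, ergodic flow $(\vartheta_t)_{t\in\R}$ and a filtration $\cF_t=\vartheta_t^{-1}\cF_0$. We call a process \emph{stationary} if it has the form $\eta_t=\eta_0\circ\vartheta_t$. All $\sigma$-fields are completed, and adapted processes are taken in progressively measurable versions. Matrices carry the Frobenius norm, and $\Gamma<\Gamma'$ means that $\Gamma'-\Gamma$ is positive definite.

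Let $W$ be an $m$-dimensional $(\cF_t)$-Brownian motion and let $X$ be a continuous adapted process in $\R^d$, with $W_0=0$ and $X_0=0$. We assume the usual martingale decomposition of homogenization theory.

\subsubsection*{Assumption 1}
There is a stationary, adapted, square integrable process $\xi$ with values in $\R^{d\times m}$ such that $A=\bE(\xi_0\xi_0^T)>0$ and
\[
S^{-1/2}\sup_{0\le t\le S}\Big|X_t-\int_0^t\xi_r\,dW_r\Big|\to0\quad\text{in probability as }S\to\infty\,.
\]

\medskip\noindent
We call $M=\bE(\xi_0)$ the \emph{mobility}. In the macroscopic time $s=\eps^2t$ we write
\[
x_s=x_0+\eps X_{s/\eps^2},\qquad w_s=\eps W_{s/\eps^2},\qquad \eta^\eps_s=\eta_{s/\eps^2}\,,
\]
where $x_0\in\R^d$ is fixed and $\eta$ is any process in microscopic time.

\subsection*{Cost functional}
Fix $T>0$, $b\in C_b^\infty(\R^d;\R^m)$ and $G,g\in C_b^\infty(\R^d)$. A \emph{control} is an $(\cF_{s/\eps^2})$-adapted process $u$ in $\R^m$ such that $\int_0^T|u_s|^2ds<\infty$ almost surely and the exponential in
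\begin{equation}\label{girsanov}
\frac{d\bP^u}{d\bP}=\rho\,\exp\left(\int_0^T(b(x_s)+u_s)\cdot dw_s-\frac12\int_0^T|b(x_s)+u_s|^2ds\right)
\end{equation}
has mean one. Here $\rho$ is an $\cF_0$-measurable probability density that specifies the initial state. It may depend on $\eps$, but is bounded uniformly in $\eps$. Under $\bP^u$ the process $w^u_s=w_s-\int_0^s(b(x_r)+u_r)\,dr$ is a Brownian motion, so the force $b+u$ acts on the system in the same way as the noise. The cost is
\[
J^\eps(u)=\bE^u\left(\int_0^T\Big[G(x_s)+\frac12|u_s|^2\Big]ds+g(x_T)\right).
\]

\subsection{Observations and the filtered corrector}

The observations made between times $r$ and $t$ generate a $\sigma$-field $\cY_{r,t}\subset\cF_t$. We suppose that $\cY_{r,t}$ increases with the interval $[r,t]$ and that $\cY_{r+a,t+a}=\vartheta_a^{-1}\cY_{r,t}$. A control is \emph{admissible} if it is adapted to $(\cY_{0,s/\eps^2})$. Let $\cY_t=\bigvee_{r\le t}\cY_{r,t}$, and define
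\begin{equation}\label{defQ}
\hat\xi_t=\bE(\xi_t\,|\,\cY_t),\qquad Q=\bE(\hat\xi_0\hat\xi_0^T)\,.
\end{equation}
These objects do not depend on the control or on the cost.

\subsubsection*{Assumption 2}
There is $\ell\ge0$ such that $X_{t-\ell}$ is $\cY_{0,t}$-measurable for all $t\ge\ell$.

\subsubsection*{Assumption 3}
With the supremum taken over all $(\cY_{0,t})$-adapted processes $v$ in $\R^m$ with $|v|\le1$,
\[
\lim_{S\to\infty}\ \sup_v\ \bE\,\Big|\frac1S\int_0^S(\xi_t-\hat\xi_t)\,v_t\,dt\Big|=0\,.
\]

\medskip\noindent
Assumption 3 is the conditional law of large numbers mentioned above. It holds if $\xi$ is observable, and also if the filter forgets the remote past. The second condition is a form of the one used in \cite{vHdecisions}.

\begin{lem}\label{lem:clln}
Each of the following conditions implies Assumption 3.
\begin{enumerate}
\item[(a)] $\xi_0$ is an $L^2$ limit of variables $\bE(F\,|\,\cF_0)$, where each $F$ is square integrable and $\cY_L$-measurable for some $L<\infty$.
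\item[(b)] $\bigcap_{L>0}(\cF_{-L}\vee\cY_0)=\cY_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(\cH_t)$ be a filtration, and let $Z_t$ be $\cH_{t+L}$-measurable with $\bE(Z_t|\cH_t)=0$ and $\bE|Z_t|^2\le c$. Then $Z_r$ and $Z_t$ are orthogonal for $|t-r|>L$, so
\begin{equation}\label{orth}
\bE\,\Big|\int_0^SZ_t\,dt\Big|^2\le2cLS\,.
\end{equation}

(a) Put $F_t=F\circ\vartheta_t$, $\phi_t=\bE(F_t|\cF_t)$ and $\hat\phi_t=\bE(F_t|\cY_t)=\bE(\phi_t|\cY_t)$. Then
\[
(\phi_t-\hat\phi_t)v_t=(F_t-\hat\phi_t)v_t-(F_t-\phi_t)v_t\,.
\]
The bound (\ref{orth}) applies to the first term with $\cH_t=\cY_t$ and to the second with $\cH_t=\cF_t$. This proves the assertion with $\phi$ in place of $\xi$. It remains to note that $\|(\xi_t-\hat\xi_t)-(\phi_t-\hat\phi_t)\|_{L^2}\le\|\xi_0-\phi_0\|_{L^2}$.

(b) Apply (\ref{orth}) to $Z_t=(\xi_t-\bE(\xi_t|\cF_{t-L}\vee\cY_t))v_t$ with $\cH_t=\cF_{t-L}$. By reverse martingale convergence, $\bE(\xi_0|\cF_{-L}\vee\cY_0)\to\hat\xi_0$ in $L^2$ as $L\to\infty$.
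\end{proof}

\subsection{Homogenized control problem}

For a symmetric $d\times d$ matrix $\Gamma\ge0$ consider the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{hjb}
\partial_sV+\frac12A:\nabla^2V+Mb\cdot\nabla V-\frac12\nabla V\cdot\Gamma\nabla V+G=0,\qquad V(T,\cdot)=g\,.
\end{equation}
It belongs to the dynamics $d\bar x=(Mb+\Gamma^{1/2}u)\,ds+A^{1/2}d\bar w$ with the cost (\ref{costintro}). The following facts are standard; see \cite[Ch.~IV]{FlemingSoner} and \cite[Ch.~V]{LSU}. There is a unique solution $V_\Gamma$ for which $V_\Gamma$, $\partial_sV_\Gamma$, $\nabla V_\Gamma$ and $\nabla^2V_\Gamma$ are bounded and uniformly continuous, and the bounds are locally uniform in $\Gamma$. The reduced model, in which $u$ is treated as a parameter, has drift $M(b+u)$ and hence gain $\Gamma=MM^T$.

\begin{lem}\label{lem:compare}
The maps $\Gamma\mapsto V_\Gamma$ and $\Gamma\mapsto\nabla V_\Gamma$ are continuous in the supremum norm. If $\Gamma\le\Gamma'$, then $V_\Gamma(0,x_0)\ge V_{\Gamma'}(0,x_0)$, with equality if and only if $(\Gamma'-\Gamma)\nabla V_{\Gamma'}\equiv0$. If $\Gamma<\Gamma'$, equality holds only when $G$ and $g$ are both constant.
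\end{lem}

\begin{proof}
Subtracting the two equations gives, for any $\Gamma,\Gamma'\ge0$,
\[
(V_\Gamma-V_{\Gamma'})(s,x)=\frac12\,\bE\left(\int_s^T\big[\nabla V_{\Gamma'}\cdot(\Gamma'-\Gamma)\nabla V_{\Gamma'}\big](r,z_r)\,dr\ \Big|\ z_s=x\right).
\]
Here $z$ is the diffusion with covariance $A$ and bounded drift $Mb-\frac12\Gamma(\nabla V_\Gamma+\nabla V_{\Gamma'})$. This proves continuity of $V_\Gamma$. Continuity of $\nabla V_\Gamma$ follows by interpolation with the bound on the second derivatives. The criterion for equality holds because $z_r$ has a positive density for $r>s$. Finally, if $\nabla V_{\Gamma'}\equiv0$, then (\ref{hjb}) shows that $g$ and $G$ are constant.
\end{proof}

\subsection{Control of the full dynamics from partial observations}

The next theorem says that estimation and control separate in the limit. One filters the corrector as if there were no control, and solves (\ref{hjb}) with the gain $Q$.

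\begin{thm}\label{thm:separation}
Let Assumptions 1, 2 and 3 hold.
\begin{enumerate}
\item[(i)] The infimum of $J^\eps$ over all admissible controls converges to $V_Q(0,x_0)$ as $\eps\to0$.
\item[(ii)] Let $u=u^\eps$ be admissible controls with $\int_0^T|u_s|^2ds\le C$ for a constant $C$ independent of $\eps$. Suppose that
\begin{equation}\label{track}
\int_0^T\big|u_s+(\hat\xi^\eps_s)^T\nabla V_Q(s,x_s)\big|^2ds\to0
\end{equation}
in probability under the uncontrolled law $\bP$. Then $J^\eps(u^\eps)\to V_Q(0,x_0)$.
\item[(iii)] Let $u_s=c(s,x_s)$, with $c$ bounded, uniformly continuous and independent of $\eps$. Then $\liminf_{\eps\to0}J^\eps(u)\ge V_{MM^T}(0,x_0)$. For $c=-M^T\nabla V_{MM^T}$ the cost converges to this bound. This part needs only Assumption 1.
\end{enumerate}
\end{thm}

The proof is given in Appendix \ref{app:squares}. Under full observation, $\cY_{r,t}=\cF_t$, we have $\hat\xi=\xi$ and the limit is $V_A$, as in \cite{ZLPH}. Borrowing the terminology of that paper, we call the problem \emph{backward stable} if the optimal feedback of the reduced model attains this limit, that is, if $V_{MM^T}(0,x_0)=V_A(0,x_0)$.

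\begin{cor}\label{cor:criterion}
Under Assumption 1, the problem is backward stable if and only if $(A-MM^T)\nabla V_A\equiv0$. It is backward stable for all $G,g$ if and only if $\xi_0$ is almost surely constant.

Moreover $MM^T\le Q\le A$. Under Assumptions 1--3, admissible controls asymptotically attain $V_A(0,x_0)$ for all $G,g$ if and only if $\xi_0$ is $\cY_0$-measurable.
\end{cor}

\begin{proof}
We have
\begin{equation}\label{variances}
A-Q=\bE\big((\xi_0-\hat\xi_0)(\xi_0-\hat\xi_0)^T\big),\qquad Q-MM^T=\bE\big((\hat\xi_0-M)(\hat\xi_0-M)^T\big)\,.
\end{equation}
Now apply Theorem \ref{thm:separation} and Lemma \ref{lem:compare}, and note that $\nabla V_A(T,\cdot)=\nabla g$ can be chosen to point in any direction.
\end{proof}

\begin{rem}
Suppose that $\Gamma=\kappa A$ for a number $\kappa>0$. Then (\ref{hjb}) is linear in $e^{-\kappa V}$, and
\[
V_\Gamma(0,x_0)=-\frac1\kappa\log\bE\exp\left(-\kappa\int_0^TG(\bar x_s)\,ds-\kappa g(\bar x_T)\right),
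\]
where $\bar x$ is the uncontrolled homogenized diffusion. In this case the logarithmic transformation of \cite{ZLPH} survives the loss of information, with the exponent multiplied by $\kappa$.
\end{rem}

\section{Three applications}\label{sec:examples}

We now verify the assumptions in three situations. The first two are short, and the third contains the main results.

\subsection{Langevin dynamics and delayed observations}\label{ssec:delay}

For the Langevin equation $dX=Y\,dt$, $dY=-Y\,dt+dW$, we have $X_t=W_t+Y_0-Y_t$. Thus $\xi=I$ is constant, and Corollary \ref{cor:criterion} explains the backward stability found in \cite{ZLPH}.

When $\xi$ is not constant, improving on the reduced feedback requires a fast reaction. Let $\cY_{r,t}=\cF_{t-\ell}$, so that the controller sees everything with a macroscopic delay $\ell\eps^2$. Assumption 2 and condition (b) of Lemma \ref{lem:clln} are trivial. The gain $Q_\ell$ is the second moment of $\bE(\xi_0|\cF_{-\ell})$.

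Suppose that $\bE(\xi_0|\cF_{-\ell})\to M$ in $L^2$ as $\ell\to\infty$. By the spectral theorem this is the case if $\xi$ is a function of a reversible ergodic $(\cF_t)$-Markov process, as in Section \ref{ssec:landscape}. Then $Q_\ell\to MM^T$. A control with macroscopic delay $\delta_\eps$, where $\delta_\eps/\eps^2\to\infty$, is eventually admissible for every fixed $\ell$. By Theorem \ref{thm:separation} and Lemma \ref{lem:compare}, all such controls satisfy $\liminf J^\eps\ge V_{MM^T}(0,x_0)$. They cannot improve on the reduced feedback, even if they use the full model.

\subsection{A hidden fast variable}

Consider the slow-fast system
\[
dX=f_0(Y)\,dt+dW^1,\qquad dY=g_0(Y)\,dt+\alpha(Y)\,dW^2\,.
\]
Here $Y$ is stationary on a torus, $W=(W^1,W^2)$, the coefficients are smooth, $\alpha$ is invertible, and $\bE f_0(Y_0)=0$. Let $\Theta$ solve the cell problem $\mathcal L_0\Theta=-f_0$, where $\mathcal L_0$ is the generator of $Y$. By It\^o's formula, Assumption 1 holds with $\xi=(I,\ \nabla\Theta(Y)\alpha(Y))$.

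Suppose that only the slow variable is observed:
\begin{equation}\label{pathobs}
\cY_{r,t}=\sigma(X_{t'}-X_r:\ r\le t'\le t)\,,
\end{equation}
and let $\cF_t=\cY_t\vee\sigma(Y_r:r\le t)$. Van Handel \cite[Thm.~4.2 and Sec.~6]{vHstab} proved that condition (b) of Lemma \ref{lem:clln} holds whenever a stationary Markov process whose transition probabilities converge to equilibrium in total variation is observed in independent additive white noise. Hence Theorem \ref{thm:separation} applies, and $Q$ is determined by the stationary filter of $Y$.

In this example $Q=A$ only if $f_0\equiv0$. Indeed, by Bayes' formula the law of $Y_0$ given $\cF_{-1}\vee\cY_0$ has a positive density. So $\xi_0$ is $\cY_0$-measurable only if $\nabla\Theta\,\alpha$ is constant. Its $i$-th row vanishes at a maximum of $\Theta_i$, so $\Theta$ must then be constant.

\subsection{Diffusion in an unknown landscape}\label{ssec:landscape}

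For $\Lambda>0$ let $\Omega_\Lambda$ be the set of $p\in C^2(\R^d)$ with $\inf p=0$ such that $p$, $|\nabla p|$, $|\nabla^2p|$ and the Lipschitz constant of $\nabla^2p$ are bounded by $\Lambda$. With the topology of locally uniform convergence of gradients, $\Omega_\Lambda$ is compact and metrizable. The quantities $p(x)-p(0)$ and $\nabla^2p(x)$ are continuous in $(p,x)$, and $p(0)=\sup_x(p(0)-p(x))$ is Borel. A \emph{medium} is a probability measure $\mu$ on some $\Omega_\Lambda$ that is invariant and ergodic under the shifts $\theta_zp=p(z+\cdot)$, $z\in\R^d$. Let $P^p$, with expectation $E^p$, be the law of
\[
dX_t=-\nabla p(X_t)\,dt+dW_t,\qquad X_0=0\,.
\]

We use the following classical facts \cite{KV,DFGW,KLO}. Let $\pi$ be the probability measure proportional to $e^{-2p(0)}\mu(dp)$. Under $\bP$, let $p$ have law $\pi$, and given $p$ let $(X_t)_{t\ge0}$ and $(X_{-t})_{t\ge0}$ be independent with law $P^p$.
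\begin{enumerate}
\item[(H1)] With $p_t=\theta_{X_t}p$, the flow $\vartheta_t(p,X)=(p_t,X_{t+\cdot}-X_t)$ preserves $\bP$ and is ergodic. The Markov process $p_t$ is reversible.
\item[(H2)] Let $\chi_n$ be the bounded solution of $(\frac1n-\frac12\Delta+\nabla p\cdot\nabla)\chi_n=-\nabla p$. The matrices $\xi^{(n)}(p)=I+\nabla\chi_n(0)$ converge in $L^2(\pi)$ to a limit $\xi(p)$ with $\int\xi\,d\mu=I$. On a shift-invariant set of full measure, $x\mapsto\xi(\theta_xp)$ is the Jacobian of a $C^2$ map $h$ whose components solve $\nabla\cdot(e^{-2p}\nabla h_i)=0$.
\item[(H3)] Assumption 1 holds with $\xi_t=\xi(p_t)$, and $M=A\le I$.
\end{enumerate}
The observations are given by (\ref{pathobs}), and $\cF_t=\sigma(p_t)\vee\cY_t$. We take $\rho=d\mu/d\pi$. Under $\bP^u$ the landscape then has law $\mu$, and $x$ solves (\ref{landscape}) with the noise $w^u$, up to a shift of $p$ that does not change its law. Equation (\ref{hjb}) becomes (\ref{hjbintro}). The admissible controls are those based on the trajectory, and they are allowed to depend on $\mu$.

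\subsection*{Homogenized control system}

The landscape does not change in time, so the forgetting condition (b) of Lemma \ref{lem:clln} holds only if the past trajectory determines all of $p$. We verify condition (a) instead.

\begin{lem}\label{lem:obs}
The functions $p\mapsto E^p(F)$, where $F$ is a bounded Borel function of $(X_t)_{0\le t\le L}$ and $L<\infty$, form a dense subspace of $C(\Omega_\Lambda)$.
\end{lem}

\begin{proof}
By the formulae of Girsanov and It\^o, the density of $P^p$ with respect to Wiener measure on $[0,L]$ is
\begin{equation}\label{density}
D(p,\gamma)=\exp\left(p(0)-p(\gamma_L)+\frac12\int_0^L\big(\Delta p-|\nabla p|^2\big)(\gamma_t)\,dt\right).
\end{equation}
For fixed $L$ it is bounded, positive and jointly continuous. So the functions in the lemma are continuous, and they clearly form a linear space. Let $\nu$ be a finite signed measure on $\Omega_\Lambda$ that annihilates this space. By Fubini's theorem and the full support of Wiener measure,
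\[
\int D(p,\gamma)\,\nu(d p)=0
\]
for every continuous path $\gamma$ that starts at $0$, whatever its duration.

Consider only loops, that is, paths that also end at $0$. Concatenation of loops multiplies the functions $D(\cdot,\gamma)$. Their linear span is therefore an algebra, and it vanishes nowhere. We claim that it separates points. Suppose that $D(p,\cdot)=D(p',\cdot)$ on loops. Loops that rest at one point for a variable length of time show that $\Delta p-|\nabla p|^2=\Delta p'-|\nabla p'|^2$ everywhere. Then the bounded function $v=e^{p-p'}$ satisfies
\[
\nabla\cdot(e^{-2p}\nabla v)=e^{-p}\Delta e^{-p'}-e^{-p'}\Delta e^{-p}=0\,.
\]
Bounded entire solutions of uniformly elliptic equations in divergence form are constant \cite{Moser}. Since $\inf p=\inf p'$, we get $p=p'$.

By the Stone-Weierstrass theorem the algebra is dense, so $\nu=0$. The lemma follows from the Hahn-Banach theorem.
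\end{proof}

\begin{thm}\label{thm:landscape}
For every medium in every dimension, Assumptions 1--3 hold. In particular, the optimal cost over all trajectory-based controls converges to $V_Q(0,x_0)$, and $A^2\le Q\le A$. For $e\in\R^d$ we have $e\cdot Qe>e\cdot A^2e$ unless $e\cdot\nabla p\equiv0$ almost surely.
\end{thm}

\begin{proof}
Assumption 1 is (H3), and Assumption 2 holds with $\ell=0$. For $F$ as in Lemma \ref{lem:obs} we have $\bE(F|\cF_0)=E^p(F)$. Since $C(\Omega_\Lambda)$ is dense in $L^2(\pi)$, condition (a) of Lemma \ref{lem:clln} holds.

Suppose that $e\cdot Qe=e\cdot A^2e$, and put $f(p)=\xi(p)^Te-Ae$. By (\ref{variances}), $\bE(f|\cY_0)=0$. Given $p$, the reversed past has law $P^p$, so $\int f(p)E^p(F)\,\pi(dp)=0$ for all $F$. Lemma \ref{lem:obs} gives $f=0$. Hence $\nabla(e\cdot h)$ is constant, and equal to its $\mu$-mean $e$. The equation in (H2) then reads $e\cdot\nabla p=0$.
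\end{proof}

\subsection*{The role of the dimension}

\begin{defn}
A medium has \emph{positive entropy} if, for some $a>0$, the shifts by the lattice $a\Z^d$ act ergodically and with positive Kolmogorov-Sinai entropy.
\end{defn}

For example, every nonconstant medium with a finite range of dependence has positive entropy. It is mixing, and for large $a$ the values $p(z)$, $z\in a\Z^d$, are independent and nondegenerate.

\begin{thm}\label{thm:dimension}
If $d\le2$, then $Q=A$ for every medium. If $d\ge3$ and the medium has positive entropy, then $A^2<Q<A$. In the latter case,
\[
V_A(0,x_0)<V_Q(0,x_0)<V_{A^2}(0,x_0)
\]
unless $G$ and $g$ are both constant.
\end{thm}

\begin{proof}[Proof for $d\le2$]
The Dirichlet form $\frac12\int|\nabla f|^2e^{-2p}dx$ is comparable to that of Brownian motion. So the diffusion is recurrent \cite[Sec.~1.6]{FOT} and spends an infinite time in every ball. Let $B$ be the ball of radius $\delta$ about a point $x$. The strong law for martingales gives, $P^p$-almost surely,
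\[
\limsup_{S\to\infty}\left|\frac{\int_0^S\one_B(X_t)\,dX_t}{\int_0^S\one_B(X_t)\,dt}+\nabla p(x)\right|\le\Lambda\delta\,.
\]
The ratio is a function of the path alone. Apply this to the reversed past for all rational $x$ and $\delta$. It follows that $p$, and hence $\xi_0$, is $\cY_0$-measurable.
\end{proof}

The matrix inequalities for $d\ge3$ are proved in Appendix \ref{app:transient}. The inequalities between the costs then follow from Lemma \ref{lem:compare}.

\begin{rem}
The entropy hypothesis cannot simply be dropped. For a periodic potential with a uniformly distributed shift we have $Q=A$ in every dimension. To see this, replace $B$ in the proof above by a periodic array of balls.
\end{rem}

\subsection*{A controller that knows only the reduced model}

The definition of $\hat\xi$ and $Q$ involves $\mu$, which is not determined by the reduced model. Our last theorem shows that knowledge of $\mu$ is unnecessary.

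\begin{thm}\label{thm:universal}
Fix $d$, $T$, $b$, $G$, $g$ and a matrix $0<A\le I$. There are trajectory-based controls $u^\eps$, constructed from these data and $\eps$ alone, such that
\[
J^\eps(u^\eps)\to V_Q(0,x_0)
\]
for every medium with effective diffusivity $A$, where $Q$ is the gain (\ref{defQ}) of that medium. In particular, for $d\le2$ these controls asymptotically attain the optimal cost $V_A(0,x_0)$ of a controller that knows the landscape.
\end{thm}

The proof is given in Appendix \ref{app:universal}. It is an existence proof, and we do not claim that the construction is efficient.

\begin{rem}
The results also hold for most individual landscapes. Let $J^\eps(u\,|\,p)$ be the cost conditional on $p$, and let $\delta>0$. For any family of trajectory-based controls,
\[
\mu\big(J^\eps(u^\eps\,|\,p)<V_Q(0,x_0)-\delta\big)\to0\,,
\]
and for the controls of Theorem \ref{thm:universal}, $J^\eps(u^\eps\,|\,p)\to V_Q(0,x_0)$ in $\mu$-probability. Otherwise, along a subsequence, $\mu$ conditioned on the set where the cost is too small (or too large) would have a uniformly bounded density $\rho$ with respect to $\pi$. This would contradict Theorem \ref{thm:separation}.
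\end{rem}

\appendix

\section{Completion of squares under a change of measure}\label{app:squares}

In this appendix we prove Theorem \ref{thm:separation}. Assumption 1 is in force, and we write $\cE=\int_0^T|u_s|^2ds$. We use the entropy inequality
\begin{equation}\label{DV}
\int\Psi\,d\nu\le I(\nu\,|\,\nu')+\log\int e^\Psi\,d\nu'\,,
\end{equation}
where $\Psi$ is bounded and $I$ denotes the relative entropy.

\begin{lem}\label{lem:contig}
Let $u=u^\eps$ be controls with $\sup_\eps\bE^u(\cE)<\infty$. If $\bP(E_\eps)\to0$, then $\bP^u(E_\eps)\to0$.
\end{lem}

\begin{proof}
By (\ref{girsanov}),
\[
I(\bP^u\,|\,\bP)=\bE^u(\log\rho)+\frac12\bE^u\int_0^T|b(x_s)+u_s|^2ds\le C\,.
\]
Taking $\Psi=k\one_{E_\eps}$ in (\ref{DV}) gives $\limsup\bP^u(E_\eps)\le C/k$ for every $k>0$.
\end{proof}

Let $m_s=x_0+\int_0^s\xi^\eps_r\,dw_r$. By Assumption 1, $\sup_{s\le T}|x_s-m_s|\to0$ in $\bP$-probability. By the ergodic theorem and the martingale central limit theorem, $m$ is tight in $C([0,T])$ under $\bP$, and hence so is $x$.

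\begin{lem}\label{lem:average}
Let $\eta$ be stationary and integrable, and let $\varphi$ be bounded and uniformly continuous. Then $\int_0^T\varphi(s,x_s)(\eta^\eps_s-\bE\eta_0)\,ds\to0$ in $\bP$-probability.
\end{lem}

\begin{proof}
Divide $[0,T]$ into $k$ equal intervals and freeze $\varphi(s,x_s)$ on each. For fixed $k$, the resulting integral tends to zero by the ergodic theorem. The error is at most $\int_0^T|\eta^\eps_s-\bE\eta_0|\,ds$ times the largest oscillation of $\varphi(s,x_s)$ on an interval. The first factor is bounded in $L^1$. By tightness, the second is small in probability for large $k$ and small $\eps$.
\end{proof}

The following identity is the partially observed counterpart of the entropy formula for suboptimal controls in \cite[App.~C]{ZLPH}.

\begin{prop}\label{prop:squares}
Let $\eta$ be a stationary, adapted, square integrable process in $\R^{d\times m}$. Put $\Gamma=\bE(\eta_0\eta_0^T)$ and $V=V_\Gamma$. Let $u=u^\eps$ be controls with $\sup_\eps\bE^u(\cE)<\infty$ such that, for every sufficiently large $N$,
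\begin{equation}\label{hyp}
\int_0^T\nabla V(s,x_s)\cdot(\xi^\eps_s-\eta^\eps_s)\,u_s\one_{\{|u_s|\le N\}}\,ds\to0\quad\text{in $\bP$-probability.}
\end{equation}
Then there are stopping times $\tau\le T$ and a constant $C_0$ with $\bP^u(\tau<T)\to0$ and $\int_0^\tau|\eta^\eps_s|^2ds\le C_0$, such that
\begin{equation}\label{squares}
J^\eps(u)=V(0,x_0)+\frac12\bE^u\left(\int_0^\tau\big|u_s+(\eta^\eps_s)^T\nabla V(s,x_s)\big|^2ds+\int_\tau^T|u_s|^2ds\right)+o(1)\,.
\end{equation}
\end{prop}

\begin{proof}
We drop the superscript $\eps$. Choose $C_0>T(\tr A+\tr\Gamma)$ and set
\[
\tau=T\wedge\inf\Big\{s:\int_0^s(|\xi_r|^2+|\eta_r|^2)\,dr\ge C_0\Big\}\,.
\]
By the ergodic theorem and Lemma \ref{lem:contig}, $\bP^u(\tau<T)\to0$. Under $\bP^u$ we have $dm=\xi(b(x)+u)\,ds+\xi\,dw^u$. It\^o's formula gives
\[
\bE^uV(\tau,m_\tau)-V(0,x_0)=\bE^u\int_0^\tau\Big[\partial_sV+\frac12\xi\xi^T:\nabla^2V+\nabla V\cdot\xi\,(b(x_s)+u_s)\Big]ds\,,
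\]
with the derivatives of $V$ evaluated at $(s,m_s)$. Let $\cR_1$ be the error in the integral when they are evaluated at $(s,x_s)$ instead. Using (\ref{hjb}) at $(s,x_s)$ and completing the square, we obtain
\begin{multline}\label{ito}
\bE^u\left(V(\tau,m_\tau)+\int_0^\tau\Big[G+\frac12|u|^2\Big]ds\right)\\
=V(0,x_0)+\frac12\bE^u\int_0^\tau|u+\eta^T\nabla V|^2ds+\bE^u(\cR_1+\cR_2+\cR_3)\,,
\end{multline}
where
\begin{align*}
\cR_2&=\int_0^\tau\Big[\frac12(\xi\xi^T-A):\nabla^2V+\nabla V\cdot(\xi-M)b-\frac12\nabla V\cdot(\eta\eta^T-\Gamma)\nabla V\Big]ds\,,\\
\cR_3&=\int_0^\tau\nabla V\cdot(\xi-\eta)u\,ds\,.
\end{align*}
By the definition of $\tau$, $|\cR_i|\le C(1+\cE^{1/2})$. So the $\cR_i$ are bounded in $L^2(\bP^u)$, and their means vanish in the limit if they tend to zero in $\bP^u$-probability. To check this we may replace $\tau$ by $T$ wherever convenient.

We have $|\cR_1|\le C\omega(\sup_s|x_s-m_s|)(1+\cE^{1/2})$, where $\omega$ is a modulus of continuity of the derivatives of $V$. So $\cR_1\to0$ by Lemma \ref{lem:contig}. Lemmas \ref{lem:average} and \ref{lem:contig} give $\cR_2\to0$. In $\cR_3$, the contribution of $\{|u|\le N\}$ tends to zero by (\ref{hyp}) and Lemma \ref{lem:contig}. For the remaining part and any $K>0$,
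\[
\int_0^T|\xi-\eta|\,|u|\one_{\{|u|>N\}}ds\le\frac KN\,\cE+\cE^{1/2}\left(\int_0^T|\xi-\eta|^2\one_{\{|\xi-\eta|>K\}}ds\right)^{1/2}.
\]
The last integral converges in $\bP$-probability, and hence in $\bP^u$-probability, to the constant $T\,\bE(|\xi_0-\eta_0|^2\one_{\{|\xi_0-\eta_0|>K\}})$. Letting $\eps\to0$, then $N\to\infty$ and then $K\to\infty$ shows that $\cR_3\to0$.

Finally, $V(\tau,m_\tau)-g(x_T)-\int_\tau^TG\,ds$ is bounded and tends to zero in $\bP^u$-probability. So the left side of (\ref{ito}) equals $J^\eps(u)-\frac12\bE^u\int_\tau^T|u|^2ds+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:separation}]
We first check (\ref{hyp}) for $\eta=\hat\xi$ and arbitrary admissible controls. By Assumption 2, the process $\tilde x_s=x_{(s-\ell\eps^2)\vee0}$ is adapted to the observations. By tightness, $\sup_s|x_s-\tilde x_s|\to0$ in $\bP$-probability, so we may replace $x$ by $\tilde x$ in (\ref{hyp}). Now apply Assumption 3, with $S=T/\eps^2$, to each of the bounded adapted processes $\partial_iV_Q(s,\tilde x_s)u_s\one_{\{|u_s|\le N\}}$.

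Along any sequence on which $J^\eps(u^\eps)$ is bounded, $\bE^u(\cE)$ is bounded too. Hence (\ref{squares}) gives $\liminf J^\eps(u^\eps)\ge V_Q(0,x_0)$ for all admissible controls.

Under the hypotheses of (ii), both integrals in (\ref{squares}) are bounded by a constant. They tend to zero in $\bP^u$-probability, by (\ref{track}), Lemma \ref{lem:contig} and $\bP^u(\tau<T)\to0$. This proves (ii).

To complete (i), we exhibit controls as in (ii). Let $\tilde\xi_t=\bE(\xi_t|\cY_{t-1/\eps,\,t})$ for $t\ge1/\eps$, and $\tilde\xi_t=0$ before. By stationarity and martingale convergence, $\bE\int_0^T|\tilde\xi^\eps_s-\hat\xi^\eps_s|^2ds\to0$. Take $u_s=-(\tilde\xi^\eps_s)^T\nabla V_Q(s,\tilde x_s)$, and switch it off when $\int_0^s|u_r|^2dr$ reaches $1+T\,\|\nabla V_Q\|_\infty^2\tr Q$. By the ergodic theorem, the $\bP$-probability that this happens tends to zero. So (\ref{track}) holds.

For (iii) take $\eta=M$. If $N\ge\sup|c|$, then (\ref{hyp}) follows from Lemma \ref{lem:average}. Both assertions follow from (\ref{squares}).
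\end{proof}

\section{Entropy bounds for transient landscapes}\label{app:transient}

We prove Theorem \ref{thm:dimension} for $d\ge3$. Let the medium have positive entropy for the lattice $a\Z^d$, and write $\ent$ for the Kolmogorov-Sinai entropy of this lattice action. Fix $e\in\R^d\setminus\{0\}$ and put $h_e=e\cdot h$, so that $\nabla h_e(x)=\xi(\theta_xp)^Te$. Let $\cB$ be the shift-invariant $\sigma$-field generated by the whole field $(\nabla h_e(x))_{x\in\R^d}$.

We use two results on ergodic $\Z^d$-actions. First, for a finite partition $\alpha$ and finite cubes $F$ that increase to the lattice,
\begin{equation}\label{AR}
\ent(\alpha)\le\ent(\cB)+\lim_F\frac1{|F|}H\big((\alpha\circ\theta_z)_{z\in F}\,\big|\,\cB\big)\,,
\end{equation}
where $H$ is the Shannon entropy. This follows from the Abramov-Rokhlin formula \cite{WardZhang}. Second, an ergodic action of positive entropy has every Bernoulli shift of smaller entropy as a factor. This is Sinai's theorem; see \cite{OrnsteinWeiss} for $\Z^d$.

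\begin{lem}\label{lem:entropy}
The factor $\cB$ has positive entropy.
\end{lem}

\begin{proof}
Since $\nabla h_e$ has mean $e$, ergodicity shows that $h_e$ is almost surely nonconstant. Suppose that two landscapes $p,p'$ have the same field $\nabla h_e\not\equiv0$. We claim that for every closed cube $C$,
\begin{equation}\label{maxprinciple}
\max_C|p-p'|=\max_{\partial C}|p-p'|\,.
\end{equation}
By (H2), $\Delta h_e=2\nabla p\cdot\nabla h_e=2\nabla p'\cdot\nabla h_e$, so $\nabla(p-p')\cdot\nabla h_e=0$. Let $c$ be the right side of (\ref{maxprinciple}), and let $\phi=(|p-p'|-c)_+^2$. This function is $C^1$, it vanishes on $\partial C$, and $\nabla\cdot(e^{-2p}\phi\nabla h_e)=0$. Multiplying by $h_e$ and integrating over $C$ gives
\[
\int_Ce^{-2p}\phi\,|\nabla h_e|^2dx=0\,.
\]
If $\phi$ were positive somewhere in $C$, then $h_e$ would be constant on an open set. By unique continuation \cite[Sec.~17.2]{Hormander} it would be constant everywhere. This proves (\ref{maxprinciple}).

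Consider partitions generated by finitely many events $\{p(y_i)>c_i\}$ with $\mu(p(y_i)=c_i)=0$. They form a directed family that generates the Borel $\sigma$-field, so one of them, $\alpha$, has $\ent(\alpha)>0$. Fix $\delta>0$, and let $C_L=[-L,L]^d$ and $F_L=C_L\cap a\Z^d$. Choose $O(L^{d-1})$ points of $\partial C_L$ such that every point of $\partial C_L$ is within $\delta/\Lambda$ of one of them. Let $N_L$ list the values of $p$ at these points, rounded down to multiples of $\delta$. Then $H(N_L)=O(L^{d-1})$.

Let $p'$ be a conditionally independent copy of $p$ given $\cB$ and $N_L$. Then $|p-p'|\le3\delta$ on $\partial C_L$, and by (\ref{maxprinciple}) also on $C_L$. For all but $O(L^{d-1})$ of the sites $z\in F_L$, the points $z+y_i$ lie in $C_L$. For these sites, $\alpha(\theta_zp)\ne\alpha(\theta_zp')$ requires $|p(z+y_i)-c_i|\le3\delta$ for some $i$. The probability of this event does not depend on $z$ and tends to zero with $\delta$. By conditional independence and Fano's inequality,
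\[
H(\alpha\circ\theta_z\,|\,\cB,N_L)\le H\big(\alpha(\theta_zp)\,\big|\,\alpha(\theta_zp')\big)\le\omega(\delta)\,,
\]
where $\omega(\delta)\to0$ as $\delta\to0$. Summing over $z$ gives
\[
H\big((\alpha\circ\theta_z)_{z\in F_L}\,\big|\,\cB\big)\le O(L^{d-1})+|F_L|\,\omega(\delta)\,.
\]
So the limit in (\ref{AR}) is zero, and $\ent(\cB)\ge\ent(\alpha)>0$.
\end{proof}

The next lemma shows that a trajectory which determines the corrector at the position of the particle determines it everywhere.

\begin{lem}\label{lem:whole}
If $e\cdot Qe=e\cdot Ae$, then $\cB\subset\cY_0$.
\end{lem}

\begin{proof}
By (\ref{variances}) and stationarity, $\nabla h_e(X_1)=\xi_1^Te$ is measurable with respect to $\cY_1=\cY_0\vee\cY_{0,1}$. Let $\Pi$ be the conditional law of $p$ given $\cY_0$. Given $\cY_0$, the pair consisting of $p$ and $(X_t)_{0\le t\le1}$ has law $\Pi(dp)P^p(d\gamma)$. By (\ref{density}), this law is equivalent to the product of $\Pi$ and Wiener measure.

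Hence, for almost every past and Wiener-almost every $\gamma$, the map $p\mapsto\nabla h_e(\gamma_1)$ is $\Pi$-almost surely constant. Since $\gamma_1$ has a positive density, $\nabla h_e(x)$ is $\Pi$-almost surely constant for almost every $x$. By continuity in $x$, the whole field is $\Pi$-almost surely constant.
\end{proof}

\begin{lem}\label{lem:transient}
If $d\ge3$, then $\cB\not\subset\cY_0$.
\end{lem}

\begin{proof}
Suppose that $\cB\subset\cY_0$. We show that the trajectory would then predict order $N$ independent bits by time $N$, while carrying only $o(N)$ information about them.

\emph{Step 1: information.} Let $I_N$ be the mutual information of $\cB$ and $(X_t)_{0\le t\le N}$ under $\bP$. The drift of $X$ is bounded. By the innovations theorem and Girsanov's formula \cite[Chs.~7 and 16]{LiptserShiryaev},
\[
I_N=\frac12\int_0^N\bE\,\big|\bE(\nabla p(X_t)\,|\,\cB\vee\cY_{0,t})-\bE(\nabla p(X_t)\,|\,\cY_{0,t})\big|^2dt\,.
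\]
Given $X_t$, the fields $\nabla h_e$ and $\nabla h_e(X_t+\cdot)$ determine each other. So by stationarity the integrand equals
\[
\bE\,\big|\bE(\nabla p(0)\,|\,\cB\vee\cY_{-t,0})-\bE(\nabla p(0)\,|\,\cY_{-t,0})\big|^2\,.
\]
As $t\to\infty$, both conditional expectations converge in $L^2$ to $\bE(\nabla p(0)|\cY_0)$. Hence $I_N=o(N)$.

\emph{Step 2: prediction.} By Lemma \ref{lem:entropy} and Sinai's theorem, there is a $\{0,1\}$-valued variable $\zeta(p)$, which is a Borel function of the field $\nabla h_e$, such that the variables $\zeta\circ\theta_z$, $z\in a\Z^d$, are independent under $\mu$ with mean $\beta\in(0,\frac12)$.

Let $U$ be uniform on $[0,a)^d$ and independent of $(p,X)$. Write $U+X_n=z_n+U_n$ with $z_n\in a\Z^d$ and $U_n\in[0,a)^d$, and put
\[
\zeta_n=\zeta(\theta_{z_n-U}\,p)=\zeta(\theta_{-U_n}\,p_n)\,.
\]
The map $(U,p,X)\mapsto(U_n,\vartheta_n(p,X))$ preserves the joint law and takes $\zeta_0$ to $\zeta_n$. The variable $\zeta_0$ is $\sigma(U)\vee\cY_0$-measurable. By martingale convergence it can be guessed from $U$ and $\cY_{-n,0}$ with an error probability that tends to zero. Shifting by $n$, we obtain $\{0,1\}$-valued functions $\hat\zeta_n$ of $U$ and $(X_t)_{0\le t\le n}$ with $\bP(\hat\zeta_n\ne\zeta_n)\to0$.

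\emph{Step 3: comparison with an independent path.} Let $\cN$ be the set of $n\in\{1,\dots,N\}$ with $z_n\notin\{z_1,\dots,z_{n-1}\}$. Let $\nu$ be the joint law of $U$, the field $\nabla h_e$ and $(X_t)_{0\le t\le N}$. Under $\nu'$ let these three be independent, where the field has its law under $\mu$ and the other two marginals are unchanged. Since $d\pi/d\mu\le e^{2\Lambda}$,
\[
I(\nu\,|\,\nu')\le I_N+2\Lambda=o(N)\,.
\]
Under $\nu'$ and given $U$ and $X$, the events $\{\hat\zeta_n\ne\zeta_n\}$, $n\in\cN$, are independent, and each has probability at least $\beta$. Define $c>0$ by $\exp(-c)=1-\beta+\beta\exp(-1)$, and let
\[
\Psi=c\,|\cN|-\sum_{n\in\cN}\one_{\{\hat\zeta_n\ne\zeta_n\}}\,.
\]
Then $\int\exp(\Psi)\,d\nu'\le1$. By (\ref{DV}) and Step 2,
\begin{equation}\label{smallrange}
c\,\bE|\cN|\le I(\nu\,|\,\nu')+\sum_{n=1}^N\bP(\hat\zeta_n\ne\zeta_n)=o(N)\,.
\end{equation}

\emph{Step 4: transience.} The weight $e^{-2p}$ is bounded above and below. Nash's inequality therefore bounds the transition density of $X$ by $Ct^{-d/2}$, uniformly in $p\in\Omega_\Lambda$ \cite[Sec.~2.4]{Davies}. Let $K$ be the number of pairs $(k,n)\in\{1,\dots,N\}^2$ with $z_k=z_n$. Since $d\ge3$,
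\[
\bE K\le N+CN\sum_{j\ge1}j^{-d/2}\le C'N\,.
\]
By the Cauchy-Schwarz inequality, $N\le(|\cN|K)^{1/2}$ pathwise, and so $N^2\le\bE|\cN|\ \bE K$. Thus $\bE|\cN|\ge N/C'$, which contradicts (\ref{smallrange}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension} for $d\ge3$]
Lemmas \ref{lem:whole} and \ref{lem:transient} give $e\cdot Qe<e\cdot Ae$ for all $e\ne0$. If $e\cdot Qe=e\cdot A^2e$, then the proof of Theorem \ref{thm:landscape} shows that $\nabla h_e\equiv e$. This contradicts Lemma \ref{lem:entropy}.
\end{proof}

\section{Learning the filtered corrector}\label{app:universal}

The corrector is never observed, so it cannot serve as the target of a regression. Lemma \ref{lem:obs} provides a substitute: a function of the future trajectory whose conditional mean approximates the corrector in every medium.

\begin{lem}\label{lem:learn}
For each $S>0$ there is a bounded process $(\tilde\xi^S_t)_{0\le t\le S}$, given by a nonanticipating function of the trajectory that does not depend on the medium, such that for every medium
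\[
\lim_{S\to\infty}\frac1S\int_0^S\bE\,|\tilde\xi^S_t-\hat\xi_t|^2dt=0\,.
\]
\end{lem}

\begin{proof}
\emph{Targets.} The function $\xi^{(n)}$ in (H2) does not depend on $\mu$. It is continuous on every $\Omega_\Lambda$, by the bound $|\chi_n|\le n\Lambda$, interior Schauder estimates and the uniqueness of bounded solutions. Apply Lemma \ref{lem:obs} with $\Lambda=n$. This gives a bounded matrix-valued function $F_n$ of $(X_t)_{0\le t\le L_n}$ with $|E^p(F_n)-\xi^{(n)}(p)|\le1/n$ on $\Omega_n$. The sets $\Omega_n$ increase, so by (H2), for every medium,
\begin{equation}\label{target}
\|\bE(F_n\,|\,\cY_0)-\hat\xi_0\|_{L^2}\le\|E^p(F_n)-\xi(p)\|_{L^2(\pi)}\to0\,.
\end{equation}

\emph{Predictors.} For each finite set of negative rational times, choose a countable, uniformly dense family of compactly supported continuous matrix-valued functions of the values of $X$ at those times. Enumerate all of them as $\psi_1,\psi_2,\dots$ For every medium, this sequence is dense among the square integrable $\cY_0$-measurable random matrices.

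Let $B_n\ge n$ be a bound for $L_n$ and $|F_n|$, and for the sup norms and the lengths of the time windows of $\psi_1,\dots,\psi_n$. For large $S$ let $n=n(S)$ be the largest integer with $B_n\le S^{1/20}$, and put $B=B_n$. Then $n(S)\to\infty$. If there is no such integer, set $\tilde\xi^S=0$.

\emph{Aggregation.} Write $F(t)=F_n\circ\vartheta_t$ and $\psi_j(t)=\psi_j\circ\vartheta_t$. For $j\le n$ define losses and weights by
\[
\lambda_j(t)=\one_{\{t\ge B\}}|\psi_j(t)-F(t)|^2\le4B^2,\qquad q_j(t)=\frac1{Z(t)}\exp\Big(-S^{-1/2}\int_0^t\lambda_j(r)\,dr\Big),
\]
where $Z(t)$ makes the weights sum to one. Set
\[
\tilde\xi^S_t=\sum_{j\le n}q_j(t-B)\,\psi_j(t)\quad\text{for }t\ge B\,,
\]
and $\tilde\xi^S_t=0$ for $t<B$. The loss $\lambda_j(r)$ is known at time $r+B$, so $\tilde\xi^S_t$ is a function of $(X_r)_{0\le r\le t}$.

We have $Z(0)=n$ and $(\log Z)'=-S^{-1/2}\sum_jq_j\lambda_j$. Bounding $Z(S)$ from below by its $k$-th term gives, for $k\le n$,
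\[
\int_0^S\sum_jq_j(t)\lambda_j(t)\,dt\le\int_0^S\lambda_k(t)\,dt+S^{1/2}\log n\,.
\]
Since $Z$ is nonincreasing, $q_j(t-B)\le\exp(4B^3S^{-1/2})\,q_j(t)$. By convexity, and because $B^5S^{1/2}\le S^{3/4}$, we obtain the pathwise bound
\begin{equation}\label{regret}
\int_B^S|\tilde\xi^S_t-F(t)|^2dt\le\int_B^S|\psi_k(t)-F(t)|^2dt+O(S^{3/4})\,,
\end{equation}
with an absolute constant in the error term.

\emph{Consistency.} Let $\hat F(t)=\bE(F(t)|\cY_t)$. Both $\tilde\xi^S_t$ and $\psi_k(t)$ are $\cY_t$-measurable. Take expectations in (\ref{regret}) and subtract $\int_B^S\bE|F(t)-\hat F(t)|^2dt$ from both sides. This gives
\[
\frac1S\int_B^S\bE\,|\tilde\xi^S_t-\hat F(t)|^2dt\le\bE\,|\psi_k-\hat F(0)|^2+O(S^{-1/4})\,.
\]
By (\ref{target}) and $B=o(S)$, the upper limit of the average in the lemma is at most $\bE|\psi_k-\hat\xi_0|^2$ for every fixed $k$. The infimum of this bound over $k$ is zero.
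\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Let $\eps<T$. During the macroscopic time interval $[0,\eps]$ we apply no control. At its end we compute
\[
\eps\int_0^{1/\eps}\tilde\xi^{1/\eps}_t\,(\tilde\xi^{1/\eps}_t)^T\,dt\,,
\]
and let $\tilde Q$ be the projection of this matrix onto the convex set $\{0\le\Gamma\le I\}$. By Lemma \ref{lem:learn} and the ergodic theorem, $\tilde Q\to Q$ in $\bP$-probability. For $s>\eps$ let
\[
u_s=-\big(\tilde\xi^{\,T/\eps^2}_{s/\eps^2}\big)^T\,\nabla V_{\tilde Q}(s,x_s)\,,
\]
and switch the control off when $\int_0^s|u_r|^2dr$ reaches
\[
C=1+Td\sup_{0\le\Gamma\le I}\|\nabla V_\Gamma\|_\infty^2\,.
\]
Equation (\ref{hjbintro}) involves only $A,b,G,g$ and $T$, so this rule uses no other information about the medium.

By Lemma \ref{lem:compare}, $\|\nabla V_{\tilde Q}-\nabla V_Q\|_\infty\to0$ in $\bP$-probability. Together with Lemma \ref{lem:learn}, this gives (\ref{track}) for the control without the switch. Since $\tr Q\le d$, the ergodic theorem shows that the $\bP$-probability of reaching $C$ tends to zero. So (\ref{track}) holds with the switch as well.

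In operation the estimator is fed the controlled trajectory. This needs no further argument, because Theorem \ref{thm:separation}(ii) requires (\ref{track}) only under the uncontrolled law. We conclude that $J^\eps(u^\eps)\to V_Q(0,x_0)$.
\end{proof}

\end{document}
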